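# The worst-case complexity of the criss-cross algorithm for pseudospectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criss-cross algorithm of Burke, Lewis and Overton computes the $\epsilon$-pseudospectral abscissa of an $n$-by-$n$ matrix $A$. Its authors proved global convergence without a rate, and local quadratic convergence under a regularity assumption. We prove that, in exact arithmetic and for every $A$ and $\epsilon>0$, the error of the $r$th iterate is at most $4(\|A\|+\epsilon)\,n^{1/3}\,2^{-r/6}$. Thus $O(\log n+\log(1/\delta))$ iterations give error at most $\delta(\|A\|+\epsilon)$. For $n\ge3$ and small $\delta$, examples show that this count is optimal in the worst case, up to a constant factor. When $\|A\|/\epsilon$ is bounded, the count is at most $\log_4(1/\delta)+O(1)$ in all dimensions, and the coefficient of the logarithm cannot be reduced. The proof uses the subharmonicity of the resolvent norm.

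*Keywords:* pseudospectrum; pseudospectral abscissa; robust stability; criss-cross algorithm; iteration complexity; subharmonic function.

## 1. Introduction

The linear system $\dot z=Az$ is asymptotically stable when the spectral abscissa $\alpha$ of the $n$-by-$n$ complex matrix $A$, the largest real part of an eigenvalue, is negative. Stability survives every complex perturbation of 2-norm at most $\epsilon>0$ when the *pseudospectral abscissa*

$$\alpha_\epsilon=\max\{\operatorname{Re}z:\sigma_{\min}(A-zI)\le\epsilon\}$$

is negative. Here $\sigma_{\min}$ is the smallest singular value. Trefethen & Embree (2005) give a general account.

Methods for computing $\alpha_\epsilon$ descend from the Hamiltonian eigenvalue test of Byers (1988), and from the level-set algorithms for the $\mathbf H_\infty$ norm of Boyd & Balakrishnan (1990) and Bruinsma & Steinbuch (1990). Burke *et al.* (2003b) gave a bisection method, and Burke *et al.* (2003a) introduced the *criss-cross method*, which alternates vertical and horizontal searches of the pseudospectrum. They proved that its iterates $x^r$ increase to $\alpha_\epsilon$ (their Theorem 3.2), and that the convergence is eventually quadratic if every rightmost point is regular (their Theorem 5.2). The method has since been extended to the pseudospectral radius (Mengi & Overton, 2005) and to spectral value sets (Benner & Mitchell, 2019). Mehrmann & Mengi (2024) give the corresponding two theorems for quadratic matrix polynomials. For a recent survey, see Noferini & Poloni (2026).

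These convergence theorems do not bound the number of iterations. The global theorem is proved by compactness, and the local theorem applies in an unspecified neighbourhood of the solution. For the $\mathbf H_\infty$ norm, successive level sets are nested, so their longest interval is at least halved at each step (Boyd & Balakrishnan, 1990). Vertical cross-sections of a pseudospectrum are not nested: as the search line moves right, intervals can drift, grow and merge.

In this paper we determine the worst-case iteration count of the unmodified method, up to a constant factor. Put

$$L=\|A\|+\epsilon,\qquad \kappa=L/\epsilon,\qquad \nu=\min\{2\log_2n,\ 4\kappa\},$$

and for $0<\delta<1$ let $N(\delta)$ be the first index $r$ with $\alpha_\epsilon-x^r\le\delta L$. In Section 4 we prove, for every $A$ and every $\epsilon>0$, that

$$\alpha_\epsilon-x^r\le4L\,2^{(\nu-r)/6}\quad(r\ge1),\qquad N(\delta)\le\nu+13\log_2\kappa+\log_4(1/\delta)+27 .$$

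In Section 6 we show that, for $n\ge3$ and small $\delta$, the largest value of $N(\delta)$ over all $n$-by-$n$ matrices and all $\epsilon$ has exact order $\log n+\log(1/\delta)$. The second term is needed even for 3-by-3 matrices with regular rightmost points, so local quadratic convergence cannot be made uniform. Section 5 gives analogous upper bounds for spectral value sets and for the pseudospectral radius.

Our substitute for nesting is a weighted integral, along the current vertical line, of the positive part of $\log(\epsilon\|(zI-A)^{-1}\|)$. Every iteration reduces this integral by a factor of at least $\sqrt2$.

Throughout we assume exact arithmetic and count iterations, each of which consists of one vertical and $O(n)$ horizontal searches. Unmarked logarithms are natural.

## 2. Cross-sections of the resolvent norm

We identify $(x,y)\in\mathbf R^2$ with $z=x+\mathrm iy$, and write

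$$\sigma(x,y)=\sigma_{\min}(A-zI),\qquad h(x,y)=\sigma(x,y)-\epsilon .$$

The pseudospectrum is the set $\{h\le0\}$, and the *strict* pseudospectrum is $\{h<0\}$. The function $\sigma$ is 1-Lipschitz and satisfies $\sigma\ge|z|-\|A\|$. Hence $h\ge0$ when $|z|\ge L$, and

$$\epsilon-\|A\|\le\alpha+\epsilon\le\alpha_\epsilon\le L. \tag{2.1}$$

On any vertical or horizontal line, $h$ has at most $2n$ zeros, which can be found from the eigenvalues of a Hamiltonian matrix (Burke *et al.*, 2003a, Lemmas 2.1 and 2.5). The algorithm of that paper is the following.

**ALGORITHM 2.1 (criss-cross method)** Set $x^1=\alpha$, and repeat these steps for $r=1,2,\dots$.

1. *Vertical search.* List the zeros $l_1\le u_1\le\dots\le l_m\le u_m$ of $h(x^r,\cdot)$, repeating each zero at which the sign does not change.
2. *Horizontal searches.* For each midpoint $y_j=(l_j+u_j)/2$, find the largest zero of $h(\cdot,y_j)$.
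3. *Update.* Let $x^{r+1}$ be the largest of the zeros found in Step 2.

The non-empty intervals $(l_j,u_j)$ are the components of the *cross-section* $\{y:h(x^r,y)<0\}$. Since $h(x^r,y_j)\le0$, and $h(x,y_j)>0$ for large $x$, we have $x^r\le x^{r+1}\le\alpha_\epsilon$ and

$$h(x,y_j)\ge0\quad\text{for all }x\ge x^{r+1}. \tag{2.2}$$

The first vertical line passes through an eigenvalue, so its cross-section is non-empty and $x^2>\alpha$. Each later line contains a zero found by the preceding horizontal searches, so the list in Step 1 is never empty. We denote the error by $d_r=\alpha_\epsilon-x^r$, and note that $d_r\le2L$.

Off the spectrum, $\log(\epsilon/\sigma)$ is continuous and is the supremum of $\log|\epsilon\,q^*(zI-A)^{-1}p|$ over unit vectors $p,q$. It is therefore subharmonic, and so is

$$v=\log_+(\epsilon/\sigma),$$

where $\log_+=\max\{\log,0\}$. Notice that $v>0$ exactly where $h<0$. By Hadamard's three-lines theorem, applied to the same scalar functions,

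$$M(x)=\max_{y\in\mathbf R}\ \log\big(\epsilon/\sigma(x,y)\big)$$

is convex on $(\alpha,\infty)$. The definition of $\alpha_\epsilon$ gives $M(\alpha_\epsilon)=0$. Our first lemma shows that $M$ cannot be very flat there.

**LEMMA 2.2 (linear growth)** We have

$$M(\alpha_\epsilon-t)\ge\frac t{2L}\quad(0\le t<\alpha_\epsilon-\alpha),\qquad M(\alpha_\epsilon+t)\le-\frac t{2L}\quad(0\le t\le\epsilon).$$

*Proof.* Let $X=\|A\|+3\epsilon$. Then $M(X)\le-\log3<-1$, and $2\epsilon\le X-\alpha_\epsilon\le2L$ by (2.1). The line through $(\alpha_\epsilon,0)$ and $(X,M(X))$ thus has slope at most $-1/(2L)$. By convexity, $M$ lies on or above this line to the left of $\alpha_\epsilon$, and on or below it on $[\alpha_\epsilon,X]$. □

The dimension enters our bounds only through the next estimate.

**LEMMA 2.3 (total mass)** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. If $|z|\le L$ and $z$ is not an eigenvalue, then

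$$v(z)\le\sum_{j=1}^n\log\frac{2L}{|z-\lambda_j|}. \tag{2.3}$$

Consequently $\int_{-L}^Lv(x,y)\,dy\le3.4\,nL$ for every $x>\alpha$.

*Proof.* Every singular value of $A-zI$ is at most $2L$, so $\sigma\ge(2L)^{1-n}\prod_j|z-\lambda_j|$. Since $\epsilon\le2L$ and each term of the sum is non-negative, (2.3) follows.

As $v=0$ for $|z|\ge L$, we deduce that $v(x,y)\le\sum_j\log(2L/|y-\operatorname{Im}\lambda_j|)$ whenever $|y|\le L$. The integral of each term over $[-L,L]$ is at most

$$\int_{-L}^L\log(2L/|y|)\,dy=2(1+\log2)L<3.4L .\qquad\square$$

## 3. Bisection and subharmonic functions

The core of the argument does not involve matrices, and in this section $v$ is a general function.

**DEFINITION 3.1 (bisecting sequences)** A function $v$ on a half-strip $[x_0,\infty)\times[a,b]$ is *admissible* if it is continuous, non-negative, subharmonic in the interior, zero on the two horizontal sides, and zero for all large $x$.

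A sequence $x_0\le x_1\le\cdots$ is *bisecting* for $v$ if, for each $k\ge0$, there are finitely many open intervals with the following properties. They are contained in $\{y:v(x_k,y)>0\}$, they cover all but finitely many points of this set, and each of their midpoints $m$ satisfies $v(x,m)=0$ for all $x\ge x_{k+1}$.

Our weights are built from the semicircles

$$\phi_{p,q}(y)=\sqrt{(y-p)(q-y)}\qquad(p\le y\le q).$$

Estimating a subharmonic function by integrals over cross-sections is a classical idea, as in Carleman's method (see Garnett & Marshall, 2005). We need the following elementary version.

**LEMMA 3.2 (half-strip estimates)** Let $v$ be admissible on $[x_0,\infty)\times[p,q]$, and let $t>0$. If $\chi$ is continuous and concave on $[p,q]$, with $\chi(p)=\chi(q)=0$, then

$$\int_p^qv(x_0+t,y)\chi(y)\,dy\le\int_p^qv(x_0,y)\chi(y)\,dy. \tag{3.1}$$

Furthermore, for all $y\in[p,q]$,

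$$v(x_0+t,y)\le\frac2{\pi t^2}\int_p^qv(x_0,s)\,\phi_{p,q}(s)\,ds. \tag{3.2}$$

*Proof.* Put $w=q-p$. The Poisson kernel for the base of the half-strip is

$$P_t(y,s)=\frac2w\sum_{k\ge1}e^{-k\pi t/w}\sin\frac{k\pi(y-p)}w\,\sin\frac{k\pi(s-p)}w .$$

For continuous $f$ vanishing at $p$ and $q$, the function $(P_tf)(y)=\int_p^qP_t(y,s)f(s)\,ds$ is harmonic in $(t,y)$. It extends continuously to the boundary, with values $f$ on the base and zero on the sides, and it tends uniformly to zero as $t\to\infty$.

Now $v$ is subharmonic, and $\chi$, regarded as a function of $(t,y)$, is non-negative and superharmonic. With $v_0=v(x_0,\cdot)$, the maximum principle gives

$$v(x_0+t,\cdot)\le P_tv_0,\qquad P_t\chi\le\chi .$$

The kernel is symmetric, so $\int(P_tv_0)\chi=\int v_0\,P_t\chi$, and (3.1) follows.

Next, $|\sin(k\pi(s-p)/w)|\le(k\pi/w)\min\{s-p,q-s\}\le(k\pi/w)\phi_{p,q}(s)$. Also $\sum_{k\ge1}ke^{-k\tau}=1/(4\sinh^2(\tau/2))\le\tau^{-2}$ for $\tau>0$. Taking $\tau=\pi t/w$ gives $P_t(y,s)\le2\phi_{p,q}(s)/(\pi t^2)$, which proves (3.2). □

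Cutting an interval in two replaces one semicircle by two smaller ones. The resulting weight is not concave, so (3.1) does not apply to it. However, it has a concave majorant that is small enough where it matters.

**LEMMA 3.3 (two semicircles)** Let $p<m<q$, and let $\psi$ equal $\phi_{p,m}$ on $[p,m]$ and $\phi_{m,q}$ on $[m,q]$. There is a continuous concave function $\chi\ge\psi$ on $[p,q]$, vanishing at $p$ and $q$, such that

$$\chi(y)\le2^{-1/2}\phi_{p,q}(y)\quad\text{whenever }|y-m|\le\min\{m-p,\,q-m\}. \tag{3.3}$$

*Proof.* Translate so that $m=0$, and write $p=-2\mu_1$ and $q=2\mu_2$. For $0\le y\le2\min\{\mu_1,\mu_2\}$,

$$\psi(y)^2=y(2\mu_2-y)\le\tfrac12(y+2\mu_1)(2\mu_2-y)=\tfrac12\phi_{p,q}(y)^2 .$$

Together with the symmetric estimate for negative $y$, this shows that $\psi$ satisfies (3.3).

Let $c=2\mu_1\mu_2/(\mu_1+\mu_2)$, so that $c<2\min\{\mu_1,\mu_2\}$. Direct calculation gives

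$$\psi(-c)=\frac{2\mu_1\sqrt{\mu_1\mu_2}}{\mu_1+\mu_2},\qquad\psi(c)=\frac{2\mu_2\sqrt{\mu_1\mu_2}}{\mu_1+\mu_2},$$

$$\psi'(-c)=\psi'(c)=\frac{\mu_2-\mu_1}{2\sqrt{\mu_1\mu_2}}=\frac{\psi(c)-\psi(-c)}{2c}.$$

Thus the two semicircles have a common tangent touching them at $\pm c$. Let $\chi$ equal this tangent on $[-c,c]$ and equal $\psi$ elsewhere. Then $\chi$ is concave and $\chi\ge\psi$. On $[-c,c]$ the function $2^{-1/2}\phi_{p,q}-\chi$ is concave and is non-negative at both ends, so (3.3) holds there too. □

We can now prove the general convergence result.

**THEOREM 3.4 (geometric decay)** Let $v$ be admissible on $[x_0,\infty)\times[a,b]$, and let $(x_k)$ be a bisecting sequence bounded above by $\bar x$. Suppose that, for some $\gamma>0$,

$$\max_yv(x,y)\ge\gamma(\bar x-x)\qquad(x_0\le x\le\bar x).$$

Then, for all $k\ge0$,

$$(\bar x-x_k)^3\le\frac{27(b-a)}{4\pi\gamma}\;2^{-k/2}\int_a^bv(x_0,y)\,dy .$$

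*Proof.* The midpoints from stages $0,\dots,k-1$ divide $(a,b)$ into finitely many open intervals, which we call the *cells* of stage $k$. For each such cell $(p,q)$, Definition 3.1 shows that $v$ is admissible on $[x_k,\infty)\times[p,q]$. Define $\phi_k$ to equal $\phi_{p,q}$ on the closure of each cell, and put

$$\Psi_k=\int_a^bv(x_k,y)\phi_k(y)\,dy .$$

We claim that

$$\Psi_{k+1}\le2^{-1/2}\Psi_k. \tag{3.4}$$

Since $v(x_k,\cdot)$ vanishes at the ends of the cells, each interval bisected at stage $k$ lies in a single cell. Fix a cell $(p,q)$, and let $J_1,\dots,J_\ell$ be the intervals it contains, with midpoints $m_1,\dots,m_\ell$ (possibly $\ell=0$). Let $\chi_i$ be the function given by Lemma 3.3 (two semicircles) for $p<m_i<q$, and set

$$\chi=\min\{\phi_{p,q},\chi_1,\dots,\chi_\ell\}.$$

This function is continuous and concave, and vanishes at $p$ and $q$. It has two further properties.

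First, $\phi_{k+1}\le\chi$ on $[p,q]$. Indeed, shrinking an interval lowers its semicircle, and for every $i$, each new cell inside $(p,q)$ lies in $(p,m_i)$ or in $(m_i,q)$.

Secondly, $\chi\le2^{-1/2}\phi_k$ on every $J_i$. Indeed, $J_i$ is centred at $m_i$ and contained in $(p,q)$, so all its points satisfy the condition in (3.3).

Within the cell, $v(x_k,\cdot)$ vanishes almost everywhere outside the $J_i$. Using (3.1), which is trivial if $x_{k+1}=x_k$, we obtain

$$\int_p^qv(x_{k+1},\cdot)\,\phi_{k+1}\le\int_p^qv(x_{k+1},\cdot)\,\chi\le\int_p^qv(x_k,\cdot)\,\chi\le2^{-1/2}\int_p^qv(x_k,\cdot)\,\phi_k .$$

Summing over the cells proves (3.4).

Now let $d=\bar x-x_k$, which we may assume positive. Applying (3.2) in each cell with $t=2d/3$ gives

$$\frac{\gamma d}3\le\max_yv(x_k+t,y)\le\frac{9\Psi_k}{2\pi d^2}.$$

Hence $d^3\le27\Psi_k/(2\pi\gamma)$. The result follows from (3.4) and the bound $\phi_0\le(b-a)/2$. □

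## 4. Global linear convergence

We return to Algorithm 2.1 and the function $v=\log_+(\epsilon/\sigma)$.

**THEOREM 4.1 (global rate)** For every $n$-by-$n$ complex matrix $A$ and every $\epsilon>0$, the criss-cross iterates satisfy

$$\alpha_\epsilon-x^r\le4L\,2^{(\nu-r)/6}\le4L\,n^{1/3}\,2^{-r/6}\qquad(r\ge1).$$

In particular, $N(\delta)\le\lceil\nu+6\log_2(4/\delta)\rceil$ for $0<\delta<1$.

*Proof.* Fix an index $s\ge2$. Since $x^s>\alpha$, the function $v$ is admissible on $[x^s,\infty)\times[-L,L]$, and by (2.2) the sequence $x^s,x^{s+1},\dots$ is bisecting. By Lemma 2.2 (linear growth) we can apply Theorem 3.4 (geometric decay) with $\bar x=\alpha_\epsilon$ and $\gamma=1/(2L)$. This gives

$$d_r^3\le\frac{27L^2}\pi\,2^{-(r-s)/2}\int_{-L}^Lv(x^s,y)\,dy\qquad(r\ge s). \tag{4.1}$$

First take $s=2$. For $r\ge2$, Lemma 2.3 (total mass) yields

$$d_r^3\le\frac{27\cdot6.8}\pi\,nL^3\,2^{-r/2}\le64\,nL^3\,2^{-r/2}.$$

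The final bound also holds for $r=1$, because $d_1\le2L$. This proves the theorem with $2\log_2n$ in place of $\nu$.

It remains to prove it with $4\kappa$ in place of $\nu$. Call an index $r$ *deep* if $\sigma(x^r,y)\le\epsilon/2$ for some $y$. The index $1$ is deep. Since $\sigma$ is 1-Lipschitz, the cross-section at a deep index has a component of length at least $\epsilon$. This component contains neither $\pm L$ nor, by (2.2), any midpoint from an earlier iteration. Its own midpoint is therefore at distance at least $\epsilon/2$ from all of those points.

If $1,\dots,k$ are all deep, we thus obtain $k+2$ points of $[-L,L]$ at mutual distances at least $\epsilon/2$, so $k+1\le4\kappa$. Hence some index $s$ with $2\le s\le4\kappa$ is not deep. For this index $v(x^s,\cdot)\le\log2$, and (4.1) gives

$$d_r^3\le\frac{54\log2}\pi\,L^3\,2^{-(r-s)/2}\le64L^3\,2^{(4\kappa-r)/2}\qquad(r\ge s).$$

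For $r<s$ the final bound follows from $d_r\le2L$. □

This theorem also bounds the time taken to reach the quadratic phase. Under the regularity hypothesis of Burke *et al.* (2003a, Theorem 5.2), there is a constant $\eta\in(0,L]$, depending on $A$ and $\epsilon$, such that $d_{r+1}\le d_r^2/\eta$ for all $r$. With $r_0=\lceil\nu+6\log_2(8L/\eta)\rceil$, we then have $d_{r_0+k}\le\eta\,2^{-2^k}$ for all $k\ge0$.

We next show, again for every matrix, that the factor $2^{-1/6}$ improves to $1/4$ once the error is below an explicit threshold. We use the standard observation that

$$\sigma(x,y)^2-x^2-y^2=\lambda_{\min}(A^*A-zA^*-\bar zA)$$

is concave. Related global estimates of singular value functions are used, for example, by Meerbergen *et al.* (2017).

**LEMMA 4.2 (eventual nesting)** Suppose that $\alpha_\epsilon-\epsilon^2/(4L)\le x\le x'$. If $h(x,y)\ge0$, then $h(x',y)\ge0$.

*Proof.* The conclusion is automatic if $x'\ge\alpha_\epsilon$. Otherwise $t=\alpha_\epsilon-x$ satisfies $0<t\le\epsilon^2/(4L)<\epsilon$. By Lemma 2.2,

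$$\sigma(x+2t,y)^2\ge\epsilon^2e^{-2M(\alpha_\epsilon+t)}\ge\epsilon^2(1+t/L)\ge\epsilon^2+4t^2 .$$

The concave function $\xi\mapsto\sigma(\xi,y)^2-(\xi-x)^2$ is thus at least $\epsilon^2$ at $\xi=x$ and at $\xi=x+2t$. It is therefore at least $\epsilon^2$ at $\xi=x'$. □

Beyond this threshold, the halving argument of Boyd & Balakrishnan (1990) becomes available.

**THEOREM 4.3 (limiting rate)** For every square complex matrix $A$, every $\epsilon>0$ and every $\delta\in(0,1)$,

$$N(\delta)\le\nu+13\log_2\kappa+\log_4(1/\delta)+27 .$$

*Proof.* Let $s=\lceil\nu+24+12\log_2\kappa\rceil$. Theorem 4.1 gives $d_r\le\epsilon^2/(4L)$ for $r\ge s$. Let $w_r$ be the greatest length of a component of the cross-section at $x^r$, or zero if the cross-section is empty. For $r\ge s$, Lemma 4.2 and (2.2) show that the cross-section at $x^{r+1}$ is contained in the one at $x^r$ with its midpoints removed. Hence $w_{r+1}\le w_r/2$, and so $w_r\le2L\,2^{-(r-s)}$.

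Fix $r\ge s$, and let $\sigma(x^r,\cdot)$ attain its minimum value $\beta$ at $y_0$, with unit right singular vector $p$. The function $y\mapsto\|(A-(x^r+\mathrm iy)I)p\|^2$ is a monic quadratic that majorizes $\sigma(x^r,\cdot)^2$. It attains its own minimum $\beta^2$ at $y_0$, so

$$\sigma(x^r,y)^2\le\beta^2+(y-y_0)^2 .$$

By Lemma 2.2, and since $d_r/L\le1/4$,

$$w_r^2\ge4(\epsilon^2-\beta^2)\ge4\epsilon^2(1-e^{-d_r/L})\ge2\epsilon^2d_r/L .$$

Consequently $d_r\le2L\kappa^2\,4^{-(r-s)}$. This is at most $\delta L$ once $r\ge s+\frac12+\log_2\kappa+\log_4(1/\delta)$, and the result follows. □

Since $\nu\le4\kappa$, both theorems give bounds independent of the dimension.

## 5. Spectral value sets and the pseudospectral radius

Theorem 3.4 applies to other criss-cross methods, provided that each horizontal or radial search returns the last boundary point on its line or ray. It does not cover variants that accept a merely local root.

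Consider first a transfer function $G(z)=C(zI-A)^{-1}B+D$ with $\theta=\epsilon\|D\|<1$. Its spectral value set consists of the eigenvalues of $A$ and the points where $\epsilon\|G\|\ge1$. Let $\bar\alpha$ be the largest real part of a point in this set. As in Benner & Mitchell (2019, Section 3), we search horizontally from the midpoints of the intervals making up $\{y:\epsilon\|G(x^r+\mathrm iy)\|>1\}$. We let $x^{r+1}$ be the largest real part found, or $x^r$ if there are no such intervals.

**COROLLARY 5.1 (spectral value set abscissa)** Suppose $\theta<1$ and $\alpha<x^1\le\bar\alpha$. Put $\hat\epsilon=\epsilon\|B\|\|C\|/(1-\theta)$ and $\hat L=\|A\|+\hat\epsilon$. Then

$$\bar\alpha-x^r\le5\hat L\Big(\frac n{1-\theta}\Big)^{1/3}2^{-r/6}\qquad(r\ge1).$$

*Proof.* We have $\epsilon\|G\|\le\theta+(1-\theta)\hat\epsilon/\sigma$. The subharmonic function $\hat v=\log_+(\epsilon\|G\|)$ is therefore at most $\log_+(\hat\epsilon/\sigma)$. It is admissible on $[x^1,\infty)\times[-\hat L,\hat L]$, and by Lemma 2.3 its integral over the base is at most $3.4\,n\hat L$. The cross-sections are semi-algebraic, so they have finitely many components, and the iterates form a bisecting sequence.

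The function $\sup_y\log(\epsilon\|G(x+\mathrm iy)\|)$ is convex for $x>\alpha$ and non-negative at $\bar\alpha$. At $X=\|A\|+2\hat\epsilon$ it is at most $\log((1+\theta)/2)\le-(1-\theta)/2$, and $0<X-\bar\alpha\le2\hat L$. As in Lemma 2.2, we may therefore take $\gamma=(1-\theta)/(4\hat L)$ in Theorem 3.4. The result follows because $54\cdot3.4\sqrt2/\pi<125$. □

The pseudospectral radius $\rho_\epsilon$ is the largest modulus of a point in the pseudospectrum. We take the method of Mengi & Overton (2005) in the following form. Let $\rho_1$ be the largest modulus of a point of the pseudospectrum on a ray $\arg z=y_0$ through an eigenvalue of largest modulus. Given $\rho_r$, find the arcs of the circle $|z|=\rho_r$ that lie in the strict pseudospectrum, and search along the rays through their midpoints. Let $\rho_{r+1}$ be the largest modulus found, or $\rho_r$ if there are no such arcs.

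**COROLLARY 5.2 (pseudospectral radius)** For every $A$ and $\epsilon>0$,

$$\log(\rho_\epsilon/\rho_r)\le5\,\big(n\log(2\kappa)\big)^{1/3}\,2^{-r/6}\qquad(r\ge1).$$

*Proof.* We have $\max_j|\lambda_j|+\epsilon\le\rho_1\le L$. The function $v(e^{x+\mathrm iy})$ is admissible on $[\log\rho_1,\infty)\times[y_0,y_0+2\pi]$, and $(\log\rho_r)$ is a bisecting sequence. By (2.3) and Jensen's formula, the integral over the base is at most $2\pi n\log(2L/\rho_1)\le2\pi n\log(2\kappa)$.

Outside the spectral radius, $\log(\epsilon/\sigma)+\log|z|=\log(\epsilon\|(I-A/z)^{-1}\|)$ is subharmonic, including at infinity. Its maximum on the circle $|z|=e^x$ is thus non-increasing in $x$, and equals $\log\rho_\epsilon$ when $e^x=\rho_\epsilon$. Hence Theorem 3.4 applies with $\bar x=\log\rho_\epsilon$ and $\gamma=1$. The result follows because $27\pi\sqrt2<125$. □

## 6. Worst-case examples

We finish with three families of matrices that give lower bounds for Algorithm 2.1. In the first, the pseudospectrum is long, thin and slanted, so the iterates must follow a staircase. The geometric test vectors in the proof are those used for Toeplitz matrices by Reichel & Trefethen (1992).

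**PROPOSITION 6.1 (dependence on the dimension)** For $n\ge2$, let $T$ be the $n$-by-$n$ strictly upper triangular matrix with entries $T_{jk}=1/(k-j)$ for $k>j$. Let $A=e^{\mathrm i\pi/4}T$ and $\epsilon=1$. Then

$$N(1/4)\ge\frac{\log n}{80}\ge\frac{\kappa-2}{80}.$$

*Proof.* Summing over diagonals gives $\|T\|\le1+\log n$, so $\kappa=L\le2+\log n$. The matrix $T-T^*$ is a section of a Toeplitz operator whose symbol has modulus $|2\sum_{k\ge1}k^{-1}\sin k\omega|\le\pi$. Hence $\|T-T^*\|\le\pi$ (Hilbert's inequality), and $\sigma_{\min}(T-wI)\ge|\operatorname{Im}w|-\pi/2$ for all complex $w$. The pseudospectrum of $A$ therefore lies in the strip

$$|y-x|\le\sqrt2\,(1+\pi/2)<4 .$$

For some midpoint $y_j$, both $(x^r,y_j)$ and $(x^{r+1},y_j)$ lie in this strip. Since $x^1=0$, we deduce that $x^r\le8(r-1)$.

Now put $\zeta=1-n^{-1/2}$, $p=(1,\zeta,\dots,\zeta^{n-1})^T$ and $\lambda=\sum_{k\ge1}\zeta^k/k=\frac12\log n$. For $j=0,\dots,n-1$, the corresponding entry of $(\lambda I-T)p$ is

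$$\sum_{k\ge n-j}\frac{\zeta^{j+k}}k\le\frac{\zeta^n}{1-\zeta}\le\sqrt n\,e^{-\sqrt n}.$$

Thus $\|(\lambda I-T)p\|\le ne^{-\sqrt n}<1\le\|p\|$, and so $\alpha_\epsilon\ge(\log n)/(2\sqrt2)$. If $d_r\le L/4$, it follows that $8(r-1)\ge\frac1{10}\log n-\frac12$, which proves the result. □

In the second family, each matrix satisfies the hypothesis of the quadratic convergence theorem, yet the initial linear phase can be arbitrarily long. Recall that a point is *regular* when $\sigma_{\min}(A-zI)$ is simple and its left and right singular vectors are not orthogonal. At a zero of $h$ with a simple smallest singular value, the latter condition is equivalent to $\nabla h\ne0$ (Burke *et al.*, 2003a, Theorem 4.1 and Definition 4.4).

**PROPOSITION 6.2 (fixed dimension)** For sufficiently small $\delta>0$, let

$$A=\begin{bmatrix}-\rho&\rho&1\\0&0&\mathrm i\rho\\0&0&-\rho\end{bmatrix},\qquad\epsilon=\rho^2,\qquad\text{where }\rho=(13\delta)^{2/3}.$$

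Then every rightmost point of the pseudospectrum is regular, and $N(\delta)\ge\frac1{35}\log(1/\delta)$.

*Proof.* We take $\rho$ small throughout; in particular $L\le2$. We work in the scaled variable $\zeta=z/\rho=\xi+\mathrm i\eta$, in the half-plane $\xi\ge0$, with scaled iterates $\xi_r=x^r/\rho$. Note that $\xi_1=0$.

Put $Q=|1+\zeta|^2=1+2\xi+|\zeta|^2$. The top right entry of $\epsilon(zI-A)^{-1}$ is

$$\frac{\zeta+\mathrm i\rho}{\zeta(1+\zeta)^2},$$

and the squared moduli of the other entries sum to $\rho^2\big(2/Q+1/|\zeta|^2+2/(|\zeta|^2Q)\big)$. Bounding the 2-norm by the Frobenius norm, we see that points of the pseudospectrum satisfy

$$|\zeta|^2(Q^2-1)\le2\rho\eta+6\rho^2Q^2 .$$

Dividing by $Q^2$ gives $|\zeta|^2\big(1-(1+|\zeta|^2)^{-2}\big)\le2\rho+6\rho^2$, so these points tend uniformly to zero with $\rho$. We may therefore assume $6Q^2\le7$. Since $Q^2-1\ge4\xi$, points of the pseudospectrum satisfy

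$$4\xi(\xi^2+\eta^2)\le2\rho\eta+7\rho^2. \tag{6.1}$$

For an inner estimate, suppose that

$$\rho^{2/3}\le t\le\sqrt\rho/3,\qquad0\le\xi\le t,\qquad\eta\in J=[\,9t^3/\rho,\ \rho/(9t)\,].$$

The interval $J$ is non-empty, and $|\zeta|^2\le t^2+t/81\le t\le1/16$. Hence $Q^2-1\le3(Q-1)\le9t$, and

$$|\zeta|^2(Q^2-1)\le9t^3+9t\eta^2\le2\rho\eta .$$

The top right entry then has modulus greater than one, so $\zeta$ lies in the strict pseudospectrum. Taking $\xi=t=\sqrt\rho/3$ shows that $\alpha_\epsilon\ge\rho^{3/2}/3$.

We claim that, for $t$ in the above range, $\xi_r\le t$ implies $\xi_{r+1}\le45t$. Each scaled interval $[l_j,u_j]$ from the vertical search either contains $J$ or lies to one side of it, and $l_j\ge-7\rho/2$ by (6.1). Let $\eta$ be its midpoint, and $(\xi,\eta)$ the point found by the horizontal search. There are two cases.

- If the interval contains $J$ or lies above it, then $\eta\ge\rho/(18t)-7\rho/4\ge\rho/(20t)\ge\rho$. Now (6.1) gives $4\xi\eta^2\le9\rho\eta$, so $\xi\le45t$.
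- If it lies below $J$, then (6.1) gives $4\xi^3\le18t^3+7\rho^2\le25t^3$, so $\xi\le2t$.

This proves the claim. By induction, $\xi_r\le45^{r-1}\rho^{2/3}$ as long as the right-hand side is at most $\sqrt\rho/6$. For such $r$ we have $d_r\ge\rho^{3/2}/6>\delta L$. Consequently $45^{N(\delta)-1}>(13\delta)^{-1/9}/6$, so $45^{N(\delta)}>\delta^{-1/9}$. The stated bound follows because $9\log45<35$.

Finally, at a rightmost point $|\zeta|\ge\sqrt\rho/3$. There $\epsilon(zI-A)^{-1}$ has norm one and is within $O(\sqrt\rho)$ of a rank-one matrix, so its largest singular value is simple. The second inequality of Lemma 2.2 then gives $\partial h/\partial x>0$, so the point is regular. □

The third family shows that the coefficient of $\log_4(1/\delta)$ in Theorem 4.3 is exact.

**PROPOSITION 6.3 (sharpness of the limiting rate)** For $0<\delta\le1/16$ there is a diagonal matrix $A$, of order $3\lfloor\delta^{-1/2}\rfloor+1$, for which $\epsilon=1$ gives $\kappa\le5$ and $N(\delta)\ge\log_4(1/\delta)-6$.

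*Proof.* Put $K=\lfloor\delta^{-1/2}\rfloor\ge4$ and $\theta=1/K$. Let $A$ have diagonal entries $j\theta(\mathrm i-\theta)$ for $j=0,\dots,3K$. Then $\alpha=0$, $\alpha_\epsilon=1$ and $\kappa=L\le5$.

The pseudospectrum is a union of unit discs, contained in $-1\le y\le4$. For such $y$ and for $x\ge0$, the sign of $h(x,y)$ is that of $x-1+g(y)$, where

$$g(y)=\min\Big\{j\theta^2+1-\sqrt{1-(y-j\theta)^2}\ :\ 0\le j\le3K,\ |y-j\theta|\le1\Big\}.$$

Thus the cross-section at $x^r$ is $\{g<d_r\}$, and $d_{r+1}=\min_jg(y_j)$. On $[-1,0]$ we have $g(y)=1-\sqrt{1-y^2}$. The inequalities $t^2/2\le1-\sqrt{1-t^2}\le t^2$ give

$$g(y)\ge\theta y-\theta^2/2\quad(-1\le y\le4),\qquad g(y)\le\theta y+\theta^2\quad(0\le y\le3).$$

In the first iteration $l_1=-1$ and $3<u_1\le4$. So $1<y_1\le3/2$, any other midpoint is larger, and $\theta/2\le d_2\le3\theta$.

For $r\ge2$ write $d_r=\theta^2s_r^2$ with $s_r\ge0$, and suppose $s_r\ge3$. Then $l_1\ge-\sqrt2\,\theta s_r$ and, since $\theta s_r^2\le3$, also $u_1\ge\theta(s_r^2-1)$. Every midpoint is therefore at least $\theta(s_r^2-\sqrt2s_r-1)/2$, which gives

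$$s_{r+1}^2\ge\frac{s_r^2}2-\frac{s_r}{\sqrt2}-1\ge\Big(\frac{s_r}{\sqrt2}-1\Big)^2 .$$

Hence $s_{r+1}+4\ge(s_r+4)/\sqrt2$. Since $s_2^2\ge K/2$, induction shows that $s_r+4\ge(2^{1-r}K)^{1/2}\ge8$ for $2\le r\le\log_2K-5$. For these $r$ we have $d_r\ge16/K^2>\delta L$, and also $d_1=1>\delta L$. Thus $N(\delta)>\log_2K-5\ge\log_4(1/\delta)-6$. □

Combining the examples with Section 4 gives the worst-case complexity.

**THEOREM 6.4 (worst-case complexity)** There is an absolute constant $\delta_0>0$ such that the following statements hold for $0<\delta\le\delta_0$.

(a) For each $n\ge3$, the maximum of $N(\delta)$ over all $n$-by-$n$ complex matrices and all $\epsilon>0$ satisfies

$$\tfrac1{115}\log(n/\delta)\le\max N(\delta)\le2\log_2n+6\log_2(1/\delta)+13 .$$

(b) The maximum of $N(\delta)$ over complex matrices of all orders and all $\epsilon>0$ with $\|A\|\le4\epsilon$ satisfies

$$\log_4(1/\delta)-6\le\max N(\delta)\le\log_4(1/\delta)+78 .$$

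*Proof.* The upper bounds follow from Theorems 4.1 and 4.3, and the lower bound in (b) is Proposition 6.3.

The matrix of Proposition 6.2 has the eigenvalue zero, so padding it with zero rows and columns changes none of $h$, $\alpha$ and $L$. Propositions 6.1 and 6.2 therefore bound the maximum in (a) below by

$$\max\big\{\tfrac1{80}\log n,\ \tfrac1{35}\log(1/\delta)\big\}\ge\tfrac1{115}\log(n/\delta).\qquad\square$$
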